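# Optimal Accuracy with Guaranteed Feasibility in Differentially Private Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of the constraints $Ax\le b$ in a convex program are often confidential, yet a released solution must satisfy those constraints exactly. Existing differentially private methods with this guarantee add noise to every sensitive entry of $A$. We give a mechanism that leaves $A$ untouched and hides it by perturbing the objective and the right-hand side. First, we prove that it is private and never violates a constraint. Then we bound its expected loss, improving the earlier bound for a dense $m\times n$ matrix by a factor of order $\sqrt{mn}$. This requires a margin condition, which we show cannot be dropped. Next, we prove that the bound is minimax optimal up to a universal constant, and that releasing a private feasible region is polynomially less accurate. Finally, we extend the guarantees to sensitive nonlinear convex constraints.

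## I. Introduction

Dispatch, routing and allocation decisions are commonly computed by maximizing a concave function subject to $Ax\le b$. The entries of $A\in\mathbb R^{m\times n}$ may record prices or consumption rates that their owners wish to conceal. When the constraints encode safety or budgets, approximate feasibility is not enough.

Muñoz Medina et al. [1] combined differential privacy with exact feasibility for a sensitive vector $b$. Benvenuti, Bialy, Dennis and Hale [2] did so for a sensitive matrix $A$, by adding bounded nonnegative noise to its entries. Their accuracy bound is $LRH\xi$, where $L$ is the Lipschitz constant of the objective, $R$ is the largest norm of a feasible point, and $H$ is a Hoffman constant. If $A$ is dense, an entry may change by $k$, and the noise is not clipped, then

$$\xi\ \ge\ \frac{k}{\epsilon}\,n\sqrt m\,\log\Big(1+\frac{n(e^\epsilon-1)}{\delta}\Big).$$

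We determine the best factor that can replace $\xi$. For $\epsilon\le1$ and $\delta\le\epsilon/10$, it is, up to universal constants,

$$\frac k\epsilon\Big(\sqrt n+\sqrt{\min\{m,n\}}\,\log\frac\epsilon\delta\Big).$$

The mechanism rests on the observation that $A$ enters the optimality conditions only through $Ax$ and $A^T\lambda$, where $\lambda$ is the multiplier. Noise in $b$ masks the first vector and noise in the objective masks the second, so $m+n$ random numbers protect all $mn$ entries. Our contributions are the following.

- We construct a private and always feasible mechanism that solves one strongly concave program (Theorems 1 and 2).
- We bound its loss under a margin condition (Theorem 3). We show that some such condition is needed, including for the bound stated in [2] (Proposition 1).
- We prove a matching lower bound for all mechanisms, and a larger one for mechanisms that release a private feasible region (Theorem 4).
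- We treat nonlinear convex constraints, a direction left open in [2] (Theorem 5).

### A. Related Work

The closest works are [1], [2] and [3]. The bounds of [1] concern $b$ only and are tight up to a factor $O(\log m)$. The method of [3] privatizes $A$, $b$ and the cost of a linear program, with an error factor that grows as $mn$. Both [2] and [3] optimize over a privatized feasible region, so Theorem 4(b) shows that no sharper analysis of those methods can reach the optimal rate.

Other work relaxes feasibility. It allows small violations [4], violations with a prescribed probability [5], or the loss of some constraints when whole rows are private [6]–[8].

Our privacy proof adapts the change of variables behind objective perturbation [9], [10] to the primal and dual variables together, in the coordinates of Minty [11]. Tightening $b$ with truncated Laplace noise [12] is due to [1], as is the argument behind the logarithm in our lower bound. Exact penalties derived from error bounds [13] and their smoothing [14] are classical.

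### B. Notation

We write $[N]=\{1,\dots,N\}$ and $r=\min\{m,n\}$. The all-ones vector is $\mathbf 1$, and $[z]^+$ is the entrywise positive part of $z$. For a matrix $M$, $\|M\|_{1,1}$ is the sum of the absolute values of its entries and $\|M\|_*$ is its nuclear norm. Distances and Lipschitz constants are Euclidean.

## II. Background and Problem Formulation

### A. Convex Optimization with Linear Constraints

We study

$$\text{maximize } g(x)\quad\text{s.t.}\quad Ax\le b,\quad x\in X,\tag{P}$$

where $g:\mathbb R^n\to\mathbb R$ is concave and $L$-Lipschitz, $X$ is closed and convex, and $A$ belongs to a set $\mathscr A$. The setting of [2] is $X=\mathbb R^n_+$. We denote a solution by $x^*$ and put

$$F_u(A)=\{x\in X: Ax+u\le b\},\qquad F(A)=F_0(A).$$

**Assumption 1.** The data $g,X,b,\mathscr A$ are public, and a public point $x_0$ lies in $F(A)$ for every $A\in\mathscr A$.

A common feasible point is also assumed in [1]–[3].

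### B. Differential Privacy

**Definition 1 (Adjacency).** Fix $k>0$. Matrices $A,A'\in\mathscr A$ are *adjacent* if $\|A-A'\|_{1,1}\le k$. They are *single-entry adjacent* if, in addition, they differ in at most one entry.

Single-entry adjacency is the relation used in [2]. We prove privacy for the larger relation and lower bounds for the smaller one.

**Definition 2 (Differential Privacy; [15]).** A mechanism $\mathscr M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathscr M(A)\in E]\le e^\epsilon\,\mathbb P[\mathscr M(A')\in E]+\delta$ for all adjacent $A,A'$ and all measurable $E$.

Post-processing preserves this property [15]. We call $\mathscr M$ *always feasible* if $\mathscr M(A)\in F(A)$ almost surely for every $A\in\mathscr A$. Its *loss* is $g(x^*)-g(\mathscr M(A))$.

### C. Problem Statements

**Problem 1.** Solve (P) privately without forming a noisy copy of $A$.

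**Problem 2.** Show that the resulting mechanism is always feasible.

**Problem 3.** Bound its expected loss.

**Problem 4.** Decide whether any mechanism can do better.

## III. Private Linear Constraints

This section solves Problems 1 and 2.

### A. Implementing Differential Privacy

Fix $\epsilon>0$ and $\delta\in(0,\frac12)$. The mechanism has two positive public parameters, $B\ge\|x_0\|_\infty$ and $H$. They serve as bounds on the coordinates of feasible points and on the Hoffman constant, and a wrong choice affects only accuracy. Set

$$\kappa=\frac{3k}\epsilon,\qquad \ell=\log\Big(1+\frac{e^{\epsilon/3}-1}{\delta}\Big),\qquad \sigma=\kappa B,$$

$$\tau=\sigma(1+2\ell),\qquad \Lambda=2LH,\qquad \mu=\frac{\kappa\Lambda}{B}.$$

We replace the constraints by the convex, nondecreasing, continuously differentiable penalty

$$\psi(s)=\begin{cases}0,& s\le0,\\ \Lambda s^2/(2\sigma),&0\le s\le\sigma,\\ \Lambda(s-\sigma/2),& s\ge\sigma,\end{cases}\qquad \Psi(z)=\sum_{i=1}^m\psi(z_i).$$

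**Algorithm 1: Primal-dual perturbation**

1. Draw independent $v_1,\dots,v_n$ with density proportional to $e^{-|s|/(\kappa\Lambda)}$ on $\mathbb R$.
2. Draw independent $u_1,\dots,u_m$ with density proportional to $e^{-|s-\sigma(1+\ell)|/\sigma}$ on $[\sigma,\tau]$.
3. With $Y=X\cap[-B,B]^n$, compute the unique solution $\hat x$ of
$$\underset{x\in Y}{\text{maximize}}\quad g(x)+v^Tx-\frac\mu2\|x\|_2^2-\Psi(Ax-b+u).\tag{DP-P}$$
4. Put $z=A\hat x-b+u$. If $z\le\sigma\mathbf 1$, release $\tilde x=\hat x$. Otherwise release $\tilde x=x_0$.

When (P) is a linear program, (DP-P) is a convex quadratic program. As in [9], [10], our analysis concerns its exact solution.

### B. Characterizing Privacy

**Theorem 1 (Solution to Problem 1).** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Solution to Problem 2).** *Under Assumption 1, Algorithm 1 is always feasible.*

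*Proof.* The point $x_0$ is feasible. If $\hat x$ is released, then $\hat x\in X$ and $A\hat x-b=z-u\le0$, because $z\le\sigma\mathbf 1\le u$. ∎

## IV. Solution Accuracy

This section solves Problems 3 and 4. The next three assumptions concern only the true matrix $A$.

**Assumption 2 (Size).** Every $x\in F(A)$ has $\|x\|_2\le R$ and $\|x\|_\infty\le B$.

**Assumption 3 (Margin).** The set $F_{\tau\mathbf 1}(A)$ is nonempty.

**Assumption 4 (Error Bound).** For all $x\in X$ and $u\in[0,\tau]^m$,
$$\operatorname{dist}(x,F_u(A))\le H\,\|[Ax-b+u]^+\|_2 .$$

Under Slater's condition, Assumption 3 holds for all small $k$. Given Assumption 3, Hoffman's theorem [16] supplies Assumption 4. For $X=\mathbb R^n$ one may take the Hoffman constant $H_{2,2}(A)$ used in [2]. For $X=\mathbb R^n_+$ one may take the same constant with the sign constraints included as rows.

Define

$$\xi^\star=\frac k\epsilon\big(\sqrt n+\ell\sqrt r\big),\qquad \xi^\circ=\frac k\epsilon\big(\sqrt{rn}+\ell\sqrt r\big).$$

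**Theorem 3 (Solution to Problem 3).** *Under Assumptions 1–4, the output of Algorithm 1 satisfies*

$$\mathbb E\,|g(x^*)-g(\tilde x)|\le LH\,\frac k\epsilon\Big(29R\sqrt n+3(1+2\ell)B\sqrt r\Big).$$

*For $B=R$, this is at most $32\,LRH\xi^\star$.*

*Proof.* See Appendix B. ∎

The factor $\xi^\star$ does not depend on $m$ once $m\ge n$. For a dense matrix with $m=2000$, $n=1000$, $\epsilon=1$, $\delta=10^{-6}$ and $B=R$, the coefficient of $LRH$ in the display is about $3.5\times10^3k$. The unclipped $\xi$ of [2] is about $9.6\times10^5k$.

The loss of a feasible point never exceeds $2LR$. The next theorem therefore shows that the minimax expected loss is $\Theta(LR\min\{1,H\xi^\star\})$.

**Theorem 4 (Solution to Problem 4).** *There is a universal constant $c_0>0$ with the following property. Let $m,n\ge2$, $0<\epsilon\le1$, $0<\delta\le\epsilon/10$ and $k,L,R,H>0$, and put $B=R$. Consider mechanisms that are $(\epsilon,\delta)$-differentially private for single-entry adjacency.*

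*(a) There are $X,g,b,\mathscr A$ satisfying Assumption 1 such that every always feasible mechanism has expected loss at least*
$$c_0LR\min\{1,H\xi^\star\}$$
*at some $A\in\mathscr A$ satisfying Assumptions 2–4.*

*(b) There are $X,b,\mathscr A$ with a common feasible point such that the following holds. If a mechanism without access to $g$ always releases a nonempty compact set $S\subseteq F(A)$, then*
$$\mathbb E\Big[g(x^*)-\max_{x\in S}g(x)\Big]\ge c_0LR\min\{1,H\xi^\circ\}$$
*for some concave $L$-Lipschitz $g$ and some $A\in\mathscr A$ satisfying Assumptions 2–4.*

*Proof.* See Appendix C. ∎

Part (b) covers any method that tightens the constraints privately, without looking at $g$, and then optimizes. For $m\ge n$ and $H\xi^\circ\le1$, the worst-case loss of such a method exceeds that of Algorithm 1 by a factor of order at least $\sqrt n/\ell$.

We next show that the margin in Assumption 3 cannot be reduced by more than a constant factor.

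**Proposition 1.** *Let $\epsilon\le1$, $\delta\le\epsilon/10$ and $\theta=k\ell/(8\epsilon)\le\frac14$. Consider maximizing $x_1$ over $x\in\mathbb R^2_+$ subject to*

$$ax_1-x_2\le\theta,\qquad x_2-x_1\le\theta,\qquad 0\le x_1\le1,$$

*where $a\in[1,1+4\theta]$ is sensitive. At $a=1$, Assumption 2 holds with $R=B=2$, the set $F_{\theta\mathbf 1}(A)$ is nonempty, and $\theta\ge\tau/144$. Yet every always feasible $(\epsilon,\delta)$-differentially private mechanism has expected loss at least $\frac14$ at $a=1$.*

*Proof.* See Appendix D. ∎

**Remark 1.** This example satisfies the assumptions of [2]. At $a=1$ its Hoffman constant is an absolute constant, and the factor $\xi$ of [2] equals $4\theta$, which tends to $0$ with $k$. Hence [2, Theorem 3] does not hold without a further hypothesis. Its proof finds a feasible point near the private solution, but that point need not be $x^*$.

The parameters $B$ and $H$ can be chosen as public bounds over $\mathscr A$. They can also be adapted to the true matrix by private selection.

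**Lemma 1 (Private Selection; [17, Theorem 1]).** Take $K$ mechanisms that are $(\epsilon_0,\delta_0)$-differentially private and have outputs in an ordered set. Draw $q$ uniformly from $[0,1]$. Execute each of $N$ independent copies of each mechanism with probability $q$, independently. Releasing the best output is $(3\epsilon_0,KN\delta_0)$-differentially private.

**Corollary 1.** *Fix a public list of $K$ pairs $(B,H)$ and an integer $N\ge1$. Under Assumption 1 there is an always feasible $(\epsilon,\delta)$-differentially private mechanism with the following property. If a listed pair satisfies Assumptions 2–4 for the budget $(\epsilon/3,\delta/(KN))$, then the expected loss is at most the bound of Theorem 3 for that pair and budget, plus $2LR/(N+1)$.*

*Proof.* Apply Lemma 1 to Algorithm 1. Order the outputs by $g$, break ties lexicographically, and release $x_0$ if nothing is executed. No copy of a given pair is executed with probability $\int_0^1(1-q)^Ndq=1/(N+1)$. Otherwise the result is at least as good as the first executed copy of that pair. ∎

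One may list powers of two. The reduced budget triples $k/\epsilon$ and increases $\ell$ by at most $\log(KN)$.

## V. Application to Nonlinear Constraints

We now consider

$$\text{maximize } g(x)+c^Tx\quad\text{s.t.}\quad f(x)\le0,\quad x\in X.\tag{N}$$

Here $f_1,\dots,f_m$ are convex and twice continuously differentiable on $\mathbb R^n$, both $f$ and $c$ are sensitive, and the whole objective is $L$-Lipschitz. In Algorithm 1 and Assumptions 1–4 we replace $Ax-b$ by $f(x)$, and we add $c^Tx$ to the objective of (DP-P).

**Definition 3.** Instances $(f,c)$ and $(f',c')$ are adjacent if $\|c-c'\|_1\le k\Lambda$ and $h=f-f'$ satisfies

$$\sum_i\sup_Y|h_i|\le kB,\qquad\sum_i\sup_Y\|\nabla h_i\|_1\le k,\qquad\sum_i\sup_Y\|\nabla^2h_i\|_*\le\frac kB .$$

**Theorem 5.** *For (N), under Assumption 1, Algorithm 1 is always feasible and is $(5\epsilon/3,\delta)$-differentially private with respect to Definition 3. Under Assumptions 1–4, its expected loss obeys the bound of Theorem 3.*

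*Proof.* The proof of Theorem 2 applies unchanged, and Appendices A and B are written for (N). ∎

For example, let $f_i(x)=x^TC_ix+a_i^Tx-b_i$ with $C_i\succeq0$. The conditions on $h$ hold whenever

$$\sum_i\Big(2B\|C_i-C_i'\|_{1,1}+\|a_i-a_i'\|_1+\frac{|b_i-b_i'|}B\Big)\le k .$$

Taking $C_i=0$ gives the setting of [3], in which $A$, $b$ and $c$ are all sensitive.

## VI. Conclusion

Perturbing the objective and the right-hand side protects the constraint matrix, preserves feasibility, and attains the minimax loss up to a constant factor. The same guarantees hold for smooth convex constraints. Two questions remain open: the sharp constant, and whether one can adapt to unknown $B$ and $H$ without the logarithmic cost of Corollary 1.

## Appendix

### A. Proof of Theorem 1 and of Privacy in Theorem 5

We work with (N). Problem (P) is the case $f(x)=Ax-b$ and $c=0$. For two adjacent instances, let $\Delta_0,\Delta_1,\Delta_2$ be the three sums in Definition 3, and let $\Delta_c=\|c-c'\|_1$. We prove the privacy inequality with additive term $\delta$ and exponent

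$$\epsilon'=\frac1\kappa\Big(\frac{\Delta_0}B+2\Delta_1+B\Delta_2+\frac{\Delta_c}\Lambda\Big).\tag{1}$$

For adjacent matrices we have $\Delta_0\le kB$, $\Delta_1\le k$ and $\Delta_2=\Delta_c=0$, so $\epsilon'\le\epsilon$. Under Definition 3 we have $\epsilon'\le5\epsilon/3$.

*Step 1: change of variables.* Define the public maps

$$P(y)=\arg\max_{x\in Y}\Big\{g(x)+y^Tx-\frac\mu2\|x\|_2^2\Big\},\qquad Q(z)=\nabla\Psi(z)\in[0,\Lambda]^m .$$

The map $P$ is the gradient of the conjugate of a $\mu$-strongly convex function. It is therefore $1/\mu$-Lipschitz, and almost everywhere it has a symmetric derivative with $0\preceq D_P\preceq I/\mu$. The map $Q$ is Lipschitz, and almost everywhere it has a diagonal derivative with $0\preceq D_Q\preceq(\Lambda/\sigma)I$. Put

$$\Phi(y,z)=\Big(y-c+Df(P(y))^TQ(z),\ \ z-f(P(y))\Big).$$

The function $x\mapsto\Psi(f(x)+u)$ is convex and continuously differentiable. Hence $x$ solves (DP-P) if and only if it solves the problem in which this function is linearized at $x$. That condition reads

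$$x=P\big(v+c-Df(x)^TQ(f(x)+u)\big).$$

Since (DP-P) has exactly one solution $\hat x$, the equation $\Phi(y,z)=(v,u)$ also has exactly one solution, namely

$$z=f(\hat x)+u,\qquad y=v+c-Df(\hat x)^TQ(z),$$

and $P(y)=\hat x$. Thus $\Phi$ is a bijection of $\mathbb R^{n+m}$. Because $Y$ is compact, $\Phi$ is Lipschitz and differs from the identity by a bounded map. In particular, it is a homeomorphism.

The output $\tilde x$ is a public function of $(y,z)=\Phi^{-1}(v,u)$, so it suffices to prove privacy of this pair. Let $\pi$ be the density of $(v,u)$. The area formula for injective Lipschitz maps [18, Sec. 3.3] gives $\int_{\Phi(E)}\pi=\int_E(\pi\circ\Phi)\,|\det D\Phi|$ for Borel sets $E$. So $(y,z)$ has density

$$\pi(\Phi(y,z))\,|\det D\Phi(y,z)|.\tag{2}$$

Let $\Phi'$ be the map of the adjacent instance. We compare the two factors in (2) at a fixed point $(y,z)$. The quantities $x=P(y)$, $Q(z)$, $D_P$ and $D_Q$ are the same for both instances.

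*Step 2: the determinant.* Put $W=\sum_iQ_i(z)\nabla^2f_i(x)\succeq0$. Almost everywhere,

$$D\Phi=\begin{bmatrix}I+WD_P& Df(x)^TD_Q\\-Df(x)D_P&I\end{bmatrix}.$$

Taking a Schur complement and using $\det(I+UV)=\det(I+VU)$ gives

$$\det D\Phi=\det(I+C+M^TM),$$

where $C=D_P^{1/2}WD_P^{1/2}\succeq0$ and $M=D_Q^{1/2}Df(x)D_P^{1/2}$.

Let $(C_t,M_t)$, $t\in[0,1]$, interpolate linearly from $(C,M)$ to $(C',M')$. Put $N_t=I+C_t+M_t^TM_t\succeq I$. For a unit vector $a$ and $w=N_t^{-1}a$,

$$\|w\|_2^2+\|M_tw\|_2^2\le w^TN_tw\le\|w\|_2,$$

so $\|M_tw\|_2\le\frac12$. Thus $N_t^{-1}$ and $2M_tN_t^{-1}$ have operator norm at most $1$. Moreover,

$$\frac d{dt}\log\det N_t=\operatorname{Tr}\big(N_t^{-1}(C'-C)\big)+2\operatorname{Tr}\big(N_t^{-1}M_t^T(M'-M)\big).$$

The absolute value of this derivative is therefore at most $\|C'-C\|_*+\|M'-M\|_*$. We have $\Lambda/\mu=B/\kappa$ and $\sqrt{\Lambda/(\sigma\mu)}=1/\kappa$. Since $\|\cdot\|_*\le\|\cdot\|_{1,1}$, integration gives

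$$|\log\det D\Phi-\log\det D\Phi'|\le\frac{B\Delta_2+\Delta_1}\kappa.\tag{3}$$

*Step 3: the noise density.* Write $\Phi(y,z)=(v,u)$ and $\Phi'(y,z)=(v',u')$. Then

$$\|v-v'\|_1\le\Lambda\Delta_1+\Delta_c,\qquad |u_i-u_i'|\le t_i:=\sup_Y|h_i|,$$

where $\sum_it_i=\Delta_0\le kB$. Call $(y,z)$ *exceptional* if $u'\notin[\sigma,\tau]^m$. At every other point,

$$\pi(v,u)\le\exp\Big(\frac{\Lambda\Delta_1+\Delta_c}{\kappa\Lambda}+\frac{\Delta_0}{\kappa B}\Big)\,\pi(v',u').\tag{4}$$

Under the first instance, an exceptional point occurs only if some $u_i$ lies within $t_i$ of an endpoint of $[\sigma,\tau]$. Integrating the density of $u_i$ bounds the probability of this event by

$$\sum_i\frac{e^{t_i/\sigma}-1}{e^\ell-1}\le\frac{e^{\Delta_0/\sigma}-1}{e^\ell-1}\le\frac{e^{\epsilon/3}-1}{e^\ell-1}=\delta .$$

The first inequality uses superadditivity of $e^s-1$ on $s\ge0$. Outside the exceptional set, (2)–(4) show that the first density is almost everywhere at most $e^{\epsilon'}$ times the second, with $\epsilon'$ as in (1). Integrating over any Borel set completes the proof. ∎

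### B. Proof of Theorem 3 and of Accuracy in Theorem 5

We again work with (N), and we absorb $c^Tx$ into $g$. Write $F_u=\{x\in X:f(x)+u\le0\}$. For $u\in[0,\tau]^m$ this set is nonempty, compact and contained in $Y$. Put $V(u)=\max_{F_u}g$.

*Step 1: the cost of tightening.* We claim that

$$V(0)-V(\tau\mathbf 1)\le LH\sqrt r\,\tau.\tag{5}$$

A maximizer $x$ for $u$ satisfies $[f(x)+u']^+\le[u'-u]^+$. By Assumption 4, $V(u')\ge V(u)-LH\|u'-u\|_2$. So $V$ is $LH$-Lipschitz, and almost everywhere it is differentiable with $\|\nabla V\|_2\le LH$.

For any set $J$ of $n+1$ rows, the set $\{-f_J(x):x\in\mathbb R^n\}\subset\mathbb R^{n+1}$ has measure zero. Hence, for almost every $u$, no point makes more than $r$ of the constraints $f(x)+u\le0$ tight.

Suppose that $V$ is differentiable at an interior point $u$ and that row $i$ is slack at a maximizer. A small change of $u_i$ in either direction cannot decrease $V$, so $\partial_iV(u)=0$. Thus, almost everywhere, $\nabla V$ has at most $r$ nonzero entries and $\|\nabla V\|_1\le LH\sqrt r$.

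By Fubini's theorem, this bound can be integrated along almost every segment parallel to $\mathbf 1$ inside the cube. Continuity of $V$ then gives (5).

*Step 2: the cost of the perturbation when the test succeeds.* Fix the noise $(v,u)$ and put

$$G(x)=g(x)+v^Tx-\frac\mu2\|x\|_2^2,\qquad\omega=\|v\|_2+\kappa\Lambda\sqrt n .$$

On $Y$ we have $\mu\|x\|_2\le\kappa\Lambda\sqrt n$, so $G-g$ is $\omega$-Lipschitz there. We will show that in all cases

$$g(x^*)-g(\tilde x)\le LH\sqrt r\,\tau+2R\omega.\tag{6}$$

Suppose that $z\le\sigma\mathbf 1$, and let $x_\tau$ attain $V(\tau\mathbf 1)$. The penalty vanishes at $x_\tau$ and is nonnegative at $\hat x$, so $G(\hat x)\ge G(x_\tau)$. Both points are feasible, and hence

$$g(x_\tau)-g(\hat x)\le\omega\|x_\tau-\hat x\|_2\le2R\omega.$$

Together with (5), this proves (6).

*Step 3: the test fails only if $\omega\ge L$.* Suppose that $w=[z-\sigma\mathbf 1]^+\ne0$. Let $\bar z$ be $z$ clipped entrywise to $[0,\sigma]$, and put $u'=u-\bar z\in[0,\tau]^m$. Then $[f(\hat x)+u']^+=w$. Assumption 4 gives a point $x'\in F_{u'}\subseteq Y$ with $\|x'-\hat x\|_2\le H\|w\|_2$.

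Since $f(x')+u\le\bar z$,

$$\Psi(f(x')+u)\le\Psi(\bar z)=\Psi(z)-\Lambda\|w\|_1 .$$

Optimality of $\hat x$ now yields

$$\Lambda\|w\|_1\le G(\hat x)-G(x')\le(L+\omega)H\|w\|_2 .$$

As $\Lambda=2LH$ and $\|w\|_2\le\|w\|_1$, we get $\omega\ge L$. The released point $x_0$ then has loss at most $2LR\le2R\omega$, so (6) holds again.

*Step 4: expectation.* Since $\mathbb E\|v\|_2\le\sqrt{2n}\,\kappa\Lambda$,

$$2R\,\mathbb E\omega\le12(1+\sqrt2)\,LHR\sqrt n\,\frac k\epsilon\le29\,LHR\sqrt n\,\frac k\epsilon .$$

Take expectations in (6) and substitute $\tau=3(1+2\ell)Bk/\epsilon$. The loss is nonnegative by Theorem 2, so the stated bound follows. ∎

### C. Proof of Theorem 4

The hypotheses imply $\ell\ge1$. We use two consequences of group privacy.

**Lemma 2.** Let $\epsilon\le1$ and $\delta\le\epsilon/10$. Let $\mathbb P,\mathbb P'$ be the output laws of an $(\epsilon,\delta)$-differentially private mechanism at two matrices joined by $j$ single-entry adjacent steps. Let $E$ be an event.

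(i) If $j\le2/\epsilon$, then $\mathbb P'(E)+\mathbb P(E^c)\ge1/25$.

(ii) If $j\le\lceil\ell/(2\epsilon)\rceil$ and $\mathbb P'(E)=0$, then $\mathbb P(E)\le1/2$.

*Proof.* Iterating Definition 2 gives

$$\mathbb P(E)\le e^{j\epsilon}\,\mathbb P'(E)+\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}.$$

In case (i) the last term is at most $0.64$, so $\mathbb P'(E)+\mathbb P(E^c)\ge0.36e^{-2}>1/25$. In case (ii),

$$j\le\max\Big\{1,\frac\ell\epsilon\Big\}\le\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),$$

so the last term is at most $1/2$. ∎

Let $\bar\xi$ denote $\xi^\star$ in part (a) and $\xi^\circ$ in part (b). Decreasing $H$ only strengthens Assumption 4. We may therefore assume $H\bar\xi\le1/216$, at the cost of a constant factor. Since $\bar\xi$ is a sum of two terms, it suffices to give a hard family for each term.

*The hard family.* Take positive integers $p,d$ with $2p\le m$ and $p+d\le n$, and take $\eta>0$. Put

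$$\rho=\frac R{4\sqrt d},\qquad\beta=\frac R{6H\sqrt p}.$$

The variables are $w\in[\rho,2\rho]^d$ and $t\in\mathbb R^p$, and any remaining coordinates are fixed at $0$. This defines $X$. The constraints are

$$t_i/H+e_i^Tw\le2\beta,\qquad-t_i/H-(e_i')^Tw\le-\beta\qquad(i\in[p]),$$

and any remaining rows read $0\le\beta$. The set $\mathscr A$ is obtained by letting $e_i,e_i'$ range over $[-\eta,\eta]^d$. Call a matrix *paired* if $e_i=e_i'$ for every $i$.

In each case below, $H\bar\xi\le1/216$ implies

$$H\eta\sqrt{pd}\le\frac1{12},\qquad\tau\le\frac{9kR\ell}\epsilon\le\frac\beta4 .\tag{7}$$

Thus $|e_i^Tw|\le\beta/4$, and likewise for $e_i'$. We now verify the assumptions.

- A point of $X$ with all $t_i=3H\beta/2$ has slack at least $\beta/4$ in every row of every matrix. This gives Assumptions 1 and 3.
- Feasible points have $\|w\|_2\le R/2$ and $0\le t_i\le9H\beta/4$, so $\|t\|_2\le R/2$. This gives Assumption 2.
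- For a paired matrix and fixed $w$, the tightened constraints confine each $t_i$ to a nonempty interval. The distance from $t_i$ to that interval is $H$ times the violation. This gives Assumption 4.

*Case 1: the term $k\sqrt n/\epsilon$.* Take $p=1$, $d=n-1$, $\eta=k/(4\epsilon)$ and $g=Lt_1$. Draw a paired matrix with $e_1$ uniform on $\{\pm\eta\}^d$.

Flipping one sign in both rows takes $2\lceil1/(2\epsilon)\rceil\le2/\epsilon$ steps. By Lemma 2(i), any guess of one sign, based on the output and all the other signs, is wrong with probability at least $1/50$.

Let $w^*$ be the vertex of the cube that minimizes $e_1^Tw$. A feasible output $(w,t)$ has loss at least

$$LH\,e_1^T(w-w^*)=LH\eta\|w-w^*\|_1.$$

Rounding $w_j$ to the nearer endpoint is a guess of the $j$th sign, and a wrong guess gives $|w_j-w_j^*|\ge\rho/2$. The expected loss, averaged over the matrix, is therefore at least

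$$\frac{LH\eta d\rho}{100}=\frac{LRH\eta\sqrt d}{400}.$$

*Case 2: the term $k\ell\sqrt r/\epsilon$.* Take $p=\lfloor r/2\rfloor$, $d=1$, $\eta=k\ell/(4\epsilon)$ and $g=L\sum_it_i/\sqrt p$. Let the true matrix have $e_i=e_i'=-\eta$ for all $i$.

Raising one $e_i$ to $\eta$ takes $\lceil\ell/(2\epsilon)\rceil$ steps. By feasibility at the raised matrix and Lemma 2(ii), the output at the true matrix satisfies $t_i/H+\eta w\le2\beta$ with probability at least $1/2$. On that event the $i$th true upper constraint has slack at least $2\eta w\ge\eta R/2$.

Increasing every $t_i$ by $H$ times its upper slack preserves feasibility. So the expected loss is at least $LRH\eta\sqrt p/4$. Cases 1 and 2 prove part (a).

*Case 3: the term $k\sqrt{rn}/\epsilon$ in part (b).* Case 2 also applies to a released set $S$, since maximizing $g$ over $S$ is post-processing. This proves part (b) when $n<2000$, so assume $n\ge2000$.

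Take $p=\lfloor r/2\rfloor$, $d=\lceil n/2\rceil$ and $\eta=k/(4\epsilon)$. Draw a paired matrix with independent uniform rows $e_i\in\{\pm\eta\}^d$. Define

$$\mathcal K_i^0=\{e\in\{\pm\eta\}^d:\ t_i/H+e^Tw\le2\beta\text{ for all }(w,t)\in S\},$$

$$\mathcal K_i=\{e\in\mathcal K_i^0:\ \mathbf 1^Te=\mathbf 1^Te_i\}.$$

Both sets contain $e_i$, and $\mathcal K_i^0$ is a function of $S$. Let $D_i$ be the largest size of a set of coordinates on which $\mathcal K_i$ realizes every sign pattern.

We first show that $D_i$ is large on average. Write $\mathsf H$ for entropy in bits. A bit with success probability $s$ has entropy at least $2\min\{s,1-s\}$. The guessing bound of Case 1 therefore shows that each sign has conditional entropy at least $1/25$, given $\mathcal K_i^0$ and all other signs. By the chain rule, $\mathsf H(e_i\mid\mathcal K_i^0)\ge d/25$. Since $\mathbf 1^Te_i$ takes $d+1$ values,

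$$\mathbb E\log_2|\mathcal K_i|\ \ge\ \mathsf H(e_i\mid\mathcal K_i^0,\mathbf 1^Te_i)\ \ge\ \frac d{25}-\log_2(d+1).$$

The Sauer–Shelah lemma [19] gives

$$|\mathcal K_i|\le\sum_{j\le D_i}\binom dj\le128^{D_i}\Big(1+\frac1{128}\Big)^d,$$

so $\log_2|\mathcal K_i|\le7D_i+d/80$. As $d\ge1000$, we conclude that $\mathbb ED_i\ge d/500$.

Now draw $\zeta$ uniformly from $\{\pm1\}^d$, independently of the matrix and of $S$. Put $w^\zeta=\frac{3\rho}2\mathbf 1+\frac\rho2\zeta$ and

$$g_\zeta(w,t)=\frac L2\Big(\frac1{\sqrt p}\sum_it_i-\|w-w^\zeta\|_2\Big).$$

This function is concave and $L$-Lipschitz. Its maximum over $F(A)$ is at least

$$\frac{LH}{2\sqrt p}\sum_i\big(2\beta-e_i^Tw^\zeta\big).$$

Every $(w,t)\in S$ satisfies

$$t_i/H\le2\beta-\max_{e\in\mathcal K_i}e^Tw^\zeta+\eta\sqrt d\,\|w-w^\zeta\|_2 .$$

By (7), the distance term in $g_\zeta$ outweighs the total contribution of the last terms. The loss from restricting to $S$ is thus at least

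$$\frac{LH}{2\sqrt p}\sum_i\max_{e\in\mathcal K_i}(e-e_i)^Tw^\zeta=\frac{LH\rho}{4\sqrt p}\sum_i\max_{e\in\mathcal K_i}(e-e_i)^T\zeta .$$

The equality uses $\mathbf 1^Te=\mathbf 1^Te_i$.

Fix a set $J$ of $D_i$ coordinates on which $\mathcal K_i$ realizes every pattern. Choose $e\in\mathcal K_i$, as a function of $\zeta_J$ only, with $e_J=\eta\zeta_J$. The average of $(e-e_i)^T\zeta$ over $\zeta$ is then $\eta D_i$. Hence the expected loss, averaged over the matrix and $\zeta$, is at least

$$\frac{LH\rho\eta}{4\sqrt p}\cdot\frac{pd}{500}=\frac{LRH\eta\sqrt{pd}}{8000}.$$

Some paired matrix and some $\zeta$ attain at least this average, which proves part (b). ∎

### D. Proof of Proposition 1

At $a=1$, every feasible point has norm at most $2$, and the optimal value is $1$. The point $(\frac12,\frac12)$ has slack at least $\theta$ in every row. With $B=2$ and $\ell\ge1$, we have $\tau\le18k\ell/\epsilon=144\theta$.

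At $a=1+4\theta$, adding the first two constraints gives $x_1\le\frac12$. The two matrices are joined by $\lceil\ell/(2\epsilon)\rceil$ steps. By Lemma 2(ii), the output at $a=1$ has $x_1\le\frac12$ with probability at least $\frac12$. Its expected loss is therefore at least $\frac14$. ∎
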